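# Efficiency of simultaneous envelopes without known dimensions or normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Zhang (2015) proved that the simultaneous envelope estimator is asymptotically at least as efficient as least squares, provided that the envelope dimensions are known and the data are normal or satisfy a reducing subspace condition. We relax both requirements, and derive the limiting distribution when the dimensions are overfitted or selected. Without normality, the comparison is governed by a mixed kurtosis $\kappa$ that equals 1 for normal data. The asymptotic covariance matrix is at most that of least squares if $\kappa\le2$, and at most $\kappa^2/\{4(\kappa-1)\}$ times it otherwise. The threshold and the constant are sharp. The bound holds at the true dimensions under finite fourth moments, and at overfitted or likelihood-selected dimensions under a symmetry condition that cannot be dropped. Under normality, every rotation-invariant method of selecting or averaging over dimensions that avoids underfitting is asymptotically at least as good as least squares for every convex loss.

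**Key Words:** Convex order; envelope model; kurtosis; model averaging; model selection; tangent cone.

## 1 Introduction

Envelope methods estimate the coefficient matrix $\beta$ of a multivariate linear regression after discarding variation that is immaterial to it. They were developed for responses by Cook, Li and Chiaromonte (2010), for predictors by Cook, Helland and Su (2013), and for both at once by Cook and Zhang (2015), hereafter CZ.

The central result of CZ, their Propositions 4–6, is that the simultaneous envelope estimator is asymptotically normal and no more variable than ordinary least squares (OLS). It has two restrictions. The model must be fitted at the true envelope dimensions. In addition, the comparison with OLS requires either normality or a reducing subspace condition which, as we shall see, forces the asymptotic covariance to equal its normal-theory value.

Later work has met the first restriction by making overfitting negligible. Zhang and Mai (2018) proved that BIC-type criteria select the true dimension consistently. Eck and Cook (2017) and Eck (2020) averaged over dimensions, with weights that concentrate on the true one. Those results do not cover AIC, tests at a fixed level, cross-validation or a deliberately generous choice of dimensions. Overfitted estimators are known to be consistent, but we know of no limiting distribution or efficiency guarantee for them. The general theory of Pötscher (1991) and Hjort and Claeskens (2003) concerns smooth candidate models, whereas an overfitted envelope model is in general singular at the true parameter.

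The second restriction has been met by changing the estimator. Forzani and Su (2021) used elliptical likelihoods. Zhou, Cook and Zou (2020) used the generalized method of moments to improve on Huber regression at a known dimension.

In this article we determine how far from normality the original estimator keeps its advantage, and how much it can lose beyond that point. We also show that the advantage survives overfitting and selection. Three classical ideas are used. Approximation of a model by a cone is due to Chernoff (1954); see also Geyer (1994) and Drton (2009). The dependence on kurtosis of the value of information taken from second moments is familiar in heteroscedastic regression (Carroll and Ruppert, 1988). Comparison through the convex hull of an orbit is the group majorization of Eaton and Perlman (1977).

Section 2 reviews the model and the estimator, and Section 3 describes the local structure of an overfitted model. The main results are in Section 4 and examples are in Section 5. Proofs are given in the Supplement that follows the references.

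We write $\|\cdot\|$ for the Frobenius norm and $\oplus$ for the direct sum of matrices. Inequalities between symmetric matrices are in the positive semi-definite order, and inequalities between pairs of integers are coordinatewise.

## 2 Simultaneous envelopes with working dimensions

### 2.1 Definition and structure

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$, where $p$ and $r$ are fixed and
$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon,\qquad \beta\neq0 .$$
The error $\epsilon$ is independent of $X$, with mean 0 and covariance matrix $\Sigma>0$, and $\Sigma_X=\operatorname{cov}(X)>0$. Let $h=(\beta,\Sigma_X,\Sigma)$, and let $\tilde h=(\hat\beta_{\rm OLS},S_X,S_{Y|X})$ be its usual estimator. As in CZ, we assume that fourth moments are finite and that the normal limit of $\sqrt n(\tilde h-h)$ has a nonsingular covariance matrix $\Gamma$. Nonsingularity is automatic when $(X,\epsilon)$ has a density.

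The $X$-envelope is the smallest reducing subspace of $\Sigma_X$ containing $\operatorname{span}(\beta)$. The $Y$-envelope is the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta^T)$. Denote their dimensions by $d=(d_X,d_Y)$, and suppose that $d\ne(p,r)$. In suitable orthonormal bases,
$$\beta=\eta\oplus0,\qquad \Sigma_X=\Omega\oplus\Omega_0,\qquad \Sigma=\Phi\oplus\Phi_0, \tag{2.1}$$
where $\eta$ is $d_X\times d_Y$ and $\Omega_0,\Phi_0$ are diagonal. We work in these bases. The first blocks are called material and the second immaterial.

For working dimensions $u=(u_X,u_Y)$, let $\mathcal M_u$ be the set of triples $g=(b,M_X,M_Y)$, with $M_X,M_Y>0$, such that
$$\Pi_Xb\,\Pi_Y=b,\qquad \Pi_XM_X=M_X\Pi_X,\qquad \Pi_YM_Y=M_Y\Pi_Y \tag{2.2}$$
for some orthogonal projections $\Pi_X,\Pi_Y$ of ranks $u_X,u_Y$. Then $h\in\mathcal M_u$ if and only if $u\ge d$. All other pairs are said to underfit.

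### 2.2 The estimation criterion

Put $\ell(M)=\operatorname{tr}(M-I)-\log\det M$. Up to an additive constant, the likelihood-based objective function of CZ is
$$D(g)=\operatorname{tr}\{M_Y^{-1}(\hat\beta_{\rm OLS}-b)^TS_X(\hat\beta_{\rm OLS}-b)\}+\ell(M_X^{-1}S_X)+\ell(M_Y^{-1}S_{Y|X}). \tag{2.3}$$
Let $\hat h_u$ be a global minimizer of $D$ over $\mathcal M_u$. Its first component $\hat\beta_u$ is the simultaneous envelope estimator, and $\Lambda_u=nD(\hat h_u)$ is the likelihood ratio statistic against the full model.

### 2.3 Selecting the dimensions

**Definition 1.** *A likelihood rule $\hat u$ is any of the following.*

1. *A fixed pair $u\ge d$.*
2. *A minimizer of $\Lambda_u+c_nu_Xu_Y$, where $c_n\to c\in(0,\infty]$ and $c_n/n\to0$.*
3. *A member of the accepted set $\{u:\Lambda_u\le c_u\}$, chosen as a fixed function of that set, where the critical values $c_u>0$ are fixed.*

The second type includes AIC ($c_n=2$) and BIC ($c_n=\log n$). The third includes sequential likelihood ratio testing.

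## 3 Local structure of an overfitted model

For a perturbation $t=(\delta,\Delta_X,\Delta_Y)$ of $h$, define
$$B=\Sigma_X^{1/2}\delta\Sigma^{-1/2},\quad C^X=\Sigma_X^{-1/2}\Delta_X\Sigma_X^{-1/2},\quad C^Y=\Sigma^{-1/2}\Delta_Y\Sigma^{-1/2}.$$
Distances and orthogonality among perturbations refer to the normal-theory information norm
$$|t|^2=\|B\|^2+\tfrac12\|C^X\|^2+\tfrac12\|C^Y\|^2 .$$

Index the eigenspaces of $\Omega_0$ by $\mathcal J_X$ and those of $\Phi_0$ by a disjoint set $\mathcal J_Y$. Eigenspace $j$ has eigenvalue $\omega_j$ and dimension $m_j$. We name the following blocks.

- $B_*$ is the $d_X\times d_Y$ material block of $B$.
- For $j\in\mathcal J_X$, $B_j$ and $C_j$ are the blocks of $B$ and $C^X$ with rows in eigenspace $j$ and material columns. The diagonal block of $C^X$ for that eigenspace is $G_j$.
- For $j\in\mathcal J_Y$, $B_j,C_j,G_j$ are defined in the same way from $B^T$ and $C^Y$.
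- For $j\in\mathcal J_X$ and $k\in\mathcal J_Y$, $B_{jk}$ is the corresponding $m_j\times m_k$ block of $B$.

A small rotation of the envelopes moves each row of $(B_j,C_j)$ within the row space of
$$T_j=\begin{cases}\big(\omega_j^{1/2}\eta\Phi^{-1/2},\ \ \omega_j^{-1/2}(\Omega-\omega_jI)\Omega^{-1/2}\big),& j\in\mathcal J_X,\\[2pt] \big(\omega_j^{-1/2}\eta^T\Omega^{1/2},\ \ \omega_j^{-1/2}(\Phi-\omega_jI)\Phi^{-1/2}\big),& j\in\mathcal J_Y.\end{cases}$$
Each $T_j$ has full row rank. Otherwise an eigenvector of $\Omega$ would be orthogonal to $\operatorname{span}(\eta)$, or an eigenvector of $\Phi$ to $\operatorname{span}(\eta^T)$, and removing it would contradict minimality of the envelope.

Let the columns of $N_j$ be an orthonormal basis of the null space of $T_j$, and put
$$Z_j=(B_j,C_j)N_j .$$
Let $A_j$ be the upper square block of $N_j$, the one that multiplies $B_j$. Thus $Z_j$ is the part of $(B_j,C_j)$ that no rotation explains.

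For $u\ge d$, let $\mathcal P_u$ be the compact set of families $P=(P_j)$ of orthogonal projections on the spaces $\mathbb R^{m_j}$, with total rank $u_X-d_X$ over $\mathcal J_X$ and $u_Y-d_Y$ over $\mathcal J_Y$. Such a family specifies the immaterial directions that are retained. With $Q_j=I-P_j$, define
$$\mathcal T_P=\{t:\ Q_jZ_j=0,\ \ Q_jG_jP_j=0,\ \ B_{jk}=P_jB_{jk}P_k\ \text{ for all }j,k\},\qquad \mathcal T_u=\bigcup_{P\in\mathcal P_u}\mathcal T_P .$$
The next lemma identifies the closed set $\mathcal T_u$ as the tangent cone of the model. It needs no assumption on the eigenvalues.

**Lemma 1.** *Let $u\ge d$. (a) If $g_n\in\mathcal M_u$, every limit point of $\sqrt n(g_n-h)$ lies in $\mathcal T_u$. (b) Every $v\in\mathcal T_u$ is the derivative at $h$ of a smooth curve in $\mathcal M_u$.*

The squared distance from $t$ to the subspace $\mathcal T_P$ is
$$\rho_P=\sum_j\big(\|Q_jZ_j\|^2+\|Q_jG_jP_j\|^2\big)+\sum_{j,k}\|B_{jk}-P_jB_{jk}P_k\|^2. \tag{3.1}$$
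The projection of $t$ onto $\mathcal T_P$ has standardized coefficient blocks
$$B_*,\qquad B_j-Q_jZ_jA_j^T,\qquad P_jB_{jk}P_k. \tag{3.2}$$

## 4 Asymptotic properties

From now on $t\sim N(0,\Gamma)$ is the limit of $t_n=\sqrt n(\tilde h-h)$, and the blocks of Section 3 are those of $t$.

### 4.1 The limiting distribution

**Proposition 1.** *For each $u\ge d$, there is almost surely a unique point $\pi_u(t)$ of $\mathcal T_u$ nearest to $t$. Jointly over these $u$,*
$$\big(\sqrt n(\hat h_u-h),\ \Lambda_u\big)\ \to\ \big(\pi_u(t),\ \min_{P\in\mathcal P_u}\rho_P\big)$$
*in distribution. If $u$ underfits, then $\hat\beta_u=O_p(1)$ and $\Pr(\Lambda_u>c_0n)\to1$ for some $c_0>0$.*

*For a likelihood rule, $\sqrt n(\hat h_{\hat u}-h)\to\pi_U(t)$ in distribution. Here $U$ is obtained by applying the rule to the limits of the $\Lambda_u$, with underfitting pairs excluded, and $U=d$ when $c=\infty$.*

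At $u=d$ the cone is a subspace, and we recover the normal limit in Proposition 4 of CZ. At larger dimensions the retained directions depend on $t$, so the limit is not normal in general.

We write $W$ for the limit of $\sqrt n(\hat\beta_{\hat u}-\beta)$ and $V=\operatorname{cov}\{\operatorname{vec}(W)\}$. The subscripts $d$ and OLS indicate the same quantities for $\hat\beta_d$ and $\hat\beta_{\rm OLS}$. In particular $V_{\rm OLS}=\Sigma\otimes\Sigma_X^{-1}$.

### 4.2 Without the normality assumption

Split $x=\Sigma_X^{-1/2}(X-\mu_X)$ and $e=\Sigma^{-1/2}\epsilon$ into material parts $x_1,e_1$ and immaterial parts $x_0,e_0$. Define the *mixed kurtosis*
$$\kappa=\max\Big\{\sup_{\|M\|=1}\mathrm E(x_0^TMx_1)^2,\ \sup_{\|M\|=1}\mathrm E(e_0^TMe_1)^2\Big\},$$
omitting a term whose immaterial part is empty. If the material and immaterial parts are independent, then $\kappa=1$. A multivariate $t_\nu$ distribution contributes $(\nu-2)/(\nu-4)$.

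For overfitted models we use the following condition on fourth moments.

**(S)** For all orthogonal $m_j\times m_j$ matrices $O_j$, the family $(O_jC_j,\,O_jG_jO_j^T)_j$ has the same distribution as $(C_j,G_j)_j$.

This splits into a condition on $X$ and one on $\epsilon$. The condition on $X$ holds if $X$ is elliptical. It also holds if $x_0$ is independent of $x_1$ and either $x_0$ is spherical or $\Omega_0$ has simple eigenvalues. The same is true for $\epsilon$.

**Proposition 2.** *Let $\hat u$ be a likelihood rule. Suppose that $\Pr(\hat u=d)\to1$ or that (S) holds. Then $\mathrm EW=0$ and*
$$V\le\lambda(\kappa)V_{\rm OLS},\qquad \lambda(\kappa)=\begin{cases}1,&\kappa\le2,\\[2pt] \dfrac{\kappa^2}{4(\kappa-1)},&\kappa>2.\end{cases}$$
*For every $\kappa>2$ there is a model satisfying (S) in which an element of $\hat\beta_d$ has asymptotic variance exactly $\lambda(\kappa)>1$ times that of OLS.*

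For instance, suppose that each of $X$ and $\epsilon$ is normal or multivariate $t$ with at least six degrees of freedom. Then no likelihood rule is less efficient than OLS for any linear combination of the coefficients. The number six cannot be lowered.

The bound comes from explicit covariance formulas. Partition $W^\circ=\Sigma_X^{1/2}W\Sigma^{-1/2}$ in the same way as $B$. Let $z$ stack the rows of all the $Z_j$, let $\Psi=\operatorname{cov}(z)$, and let $A$ be block diagonal with $m_j$ copies of each $A_j$.

**Proposition 3.** *(a) If $\Pr(\hat u=d)\to1$, then $W^\circ_*$ has independent standard normal elements and every $W^\circ_{jk}$ is zero. The stacked rows of the $W_j^\circ$ are independent of $W^\circ_*$ and have covariance matrix*
$$I+A(\Psi-2I)A^T. \tag{4.1}$$

*(b) Under (S), the rows of $Z_j$ are independent with a common covariance matrix, which by choice of $N_j$ equals $\Psi_j=\operatorname{diag}_a(\psi_{ja})$. Let $z_{ja}$ be column $a$ of $Z_j$. For a likelihood rule, let $P$ minimize (3.1) over $\mathcal P_U$ and define numbers in $[0,1]$ by*
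$$\gamma_{ja}=\frac{\mathrm E\|Q_jz_{ja}\|^2}{m_j\psi_{ja}},\qquad \zeta_{jk}=\frac{\mathrm E\|B_{jk}-P_jB_{jk}P_k\|^2}{m_jm_k}.$$
*Then $W^\circ_*$, the rows of the $W^\circ_j$, and the $W^\circ_{jk}$ are mutually uncorrelated, with respective covariance matrices*
$$I,\qquad I+A_j\operatorname{diag}_a\{\gamma_{ja}(\psi_{ja}-2)\}A_j^T,\qquad (1-\zeta_{jk})I. \tag{4.2}$$
*If $d_X<p$, $d_Y<r$ and $\hat u$ is a fixed pair other than $(p,r)$, then some $\zeta_{jk}>0$.*

The numbers $\gamma_{ja}$ and $\zeta_{jk}$ are the fractions of immaterial variation that are discarded. They all equal 1 at $u=d$ and 0 at $u=(p,r)$. By the last assertion, when both envelopes are proper a strict gain persists at every fixed pair short of the full model.

Part (a) shows that $V_d\le V_{\rm OLS}$ if and only if $A(\Psi-2I)A^T\le0$. The reducing subspace condition in Proposition 4 of CZ says that $\pi_d(t)$ and $t-\pi_d(t)$ are uncorrelated. It implies $A\Psi=A$ (Supplement, Section C.1), so it applies only when (4.1) equals its normal-theory value $I-AA^T$.

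The restriction $\kappa\le2$ can be removed by giving the covariance matrices less weight. Let $\bar\kappa\ge\kappa$ be the largest value of $\operatorname{var}(x^TMx)$ or $\operatorname{var}(e^TMe)$ over symmetric $M$ with $2\|M\|^2=1$. Let $\hat\kappa$ be its sample version, computed from the standardized predictors and OLS residuals.

**Corollary 1.** *Multiply the last two terms of (2.3) by $\min(1,2/\hat\kappa)$, and define $\hat h_u$, $\Lambda_u$ and the likelihood rule from this criterion. If $\Pr(\hat u=d)\to1$ or (S) holds, then $V\le V_{\rm OLS}$ whatever the value of $\kappa$.*

With BIC, this gives an estimator that needs neither the dimensions nor any distributional assumption beyond those of Section 2.1. When $\bar\kappa<2$, the modified and original criteria coincide with probability tending to one.

### 4.3 Under the normality assumption

For normal data the rule need not be based on the likelihood, and the loss need not be quadratic. Consider
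$$\hat\beta_w=\sum_u\hat w_u\hat\beta_u,\qquad \hat w_u\ge0,\quad\sum_u\hat w_u=1 .$$
The weights may be any measurable functions of the data and of independent auxiliary randomization. Selection is the case in which one weight equals 1. Call the weights *invariant* if they are almost surely unchanged by each transformation $(X_i,Y_i)\mapsto(a_X+O_XX_i,\ a_Y+O_YY_i)$ of the sample, with $O_X,O_Y$ orthogonal.

**Proposition 4.** *Assume that $(X,Y)$ is normal, that the weights are invariant, and that $\sqrt n\,\hat w_u\to0$ in probability for every underfitting $u$. Then $\sqrt n(\hat\beta_w-\beta)$ is tight, and each of its subsequential limits $W$ satisfies*
$$\mathrm Ef(W_d)\ \le\ \mathrm Ef(W)\ \le\ \mathrm Ef(W_{\rm OLS})$$
*for every convex $f:\mathbb R^{p\times r}\to\mathbb R$. In particular, $\mathrm EW=0$ and $V_d\le V\le V_{\rm OLS}$.*

The inequality for $\beta$ in Proposition 5 of CZ is the case $\hat w_d=1$ with quadratic $f$. Proposition 4 also covers the following procedures, with ties broken in a fixed order (Supplement, Section D.3):

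- all likelihood rules;
- Akaike weights and BIC weights;
- cross-validation with a fixed number of equal folds and squared Euclidean error, over the pairs with $\Lambda_u\le\sqrt n$. This screening is unnecessary when $d_X=d_Y=\operatorname{rank}(\beta)$.

## 5 Examples

### 5.1 The worst case

Fix $\kappa>2$. Let $X\sim N(0,1)$ and $\beta=(\eta,0)$ with $\eta^2=\kappa/(\kappa-2)$. Let $\epsilon$ be bivariate $t$ with $4+2/(\kappa-1)$ degrees of freedom and covariance matrix $\operatorname{diag}(1,2)$. Then $d=(1,1)$, condition (S) holds, and the mixed kurtosis is $\kappa$.

The single matrix $T_j$ is proportional to $(\eta,-1)$, so
$$A^2=\frac1{1+\eta^2}=\frac{\kappa-2}{2(\kappa-1)},\qquad \Psi=A^2+\kappa(1-A^2)=\frac{\kappa+2}2 .$$
Hence (4.1) equals $1+(\kappa-2)^2/\{4(\kappa-1)\}=\lambda(\kappa)$. This proves the last assertion of Proposition 2.

### 5.2 The cost of AIC

Suppose that the data are normal, $d_X=p$, and $\Phi_0$ has simple eigenvalues. Each $Z_j$ is then a standard normal row of length $p$. By (3.1), AIC discards direction $j$ exactly when $\|Z_j\|^2<2p$. Every $\gamma_{ja}$ therefore equals
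$$\gamma=p^{-1}\mathrm E\{\chi^2_p\,1(\chi_p^2<2p)\}=\Pr(\chi^2_{p+2}<2p),$$
and (4.2) gives
$$V=\gamma V_d+(1-\gamma)V_{\rm OLS}.$$
Thus AIC retains 43%, 59% and 93% of the envelope gain when $p=1$, 2 and 10.

### 5.3 Overfitting without symmetry

Condition (S) cannot be dropped from Proposition 2. Let $X\sim N(0,1)$, $\beta=(1,0,0)$ and $\Sigma=\operatorname{diag}(1,\frac12,\frac32)$. Let $\tau=\pm\sqrt3/2$ with equal probabilities. Given $\tau$, let $e$ be centered normal with covariance matrix
$$(1+\tau)\oplus\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}.$$
Then $\operatorname{cov}(e)=I$. The scalars $C_1,C_2$ have unit variances and correlation $3/4$, so $\kappa=7/4<2$.

The matrices $T_j$ are proportional to $(1,\pm\frac12)$. Hence
$$Z_1=(B_1-2C_1)/\sqrt5,\qquad Z_2=(B_2+2C_2)/\sqrt5$$
have unit variances and correlation $\varrho=-3/5$, and $\mathrm E\{(B_1,B_2)^T\mid z\}=\Psi^{-1}z/\sqrt5$.

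At $u=(1,2)$ the discarded direction $J$ is the one with smaller $|Z_j|$. Since $Z_1-Z_2$ and $Z_1+Z_2$ are independent,
$$m:=\mathrm EZ_J^2=1-\tfrac12\mathrm E|Z_1^2-Z_2^2|=1-\frac8{5\pi},\qquad \mathrm E(B_JZ_J)=\frac{m-\varrho^2}{\sqrt5(1-\varrho^2)} .$$
By (3.2), the two standardized immaterial coefficients have total variance
$$2-\frac25\cdot\frac{m-\varrho^2}{1-\varrho^2}+\frac m5=2+\frac{17-5\pi}{25\pi}>2 .$$
The corresponding total for OLS is 2. So $V\le V_{\rm OLS}$ holds at the true dimensions and fails after one dimension is added.

## 6 Discussion

A generous choice of envelope dimensions is often recommended as protection against bias. Our results justify that advice for normal data, and under (S) when $\kappa\le2$. Section 5 shows that it is not universally safe.

Like the results of CZ, ours are pointwise, with $p$, $r$ and $h$ fixed. We claim no uniformity over signals of order $n^{-1/2}$, where selection can be costly (Leeb and Pötscher, 2005). The results concern global minimizers of the criterion rather than sequential approximations to them. We have not determined whether the covariance inequality under (S) and $\kappa\le2$ extends to all convex losses.

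# Supplement: Proofs and technical details

Rotating the data by $O=(O_X,O_Y)$ acts on triples and on perturbations by
$$O(b,M_X,M_Y)=(O_XbO_Y^T,\ O_XM_XO_X^T,\ O_YM_YO_Y^T).$$
This action preserves each $\mathcal M_u$. For a pair $K=(K_X,K_Y)$ of skew-symmetric matrices, the derivative of $e^{sK}h$ at $s=0$ is
$$\dot h(K)=(K_X\beta-\beta K_Y,\ K_X\Sigma_X-\Sigma_XK_X,\ K_Y\Sigma-\Sigma K_Y).$$

## A Proof of Lemma 1

In this section, subscripts 1 and 0 denote the material and immaterial blocks of (2.1).

### A.1 Limits lie in the cone

Let $g_n=(b,M,M')$, suppressing $n$, and pass to a subsequence along which $\sqrt n(g_n-h)\to v=(\delta,\Delta_X,\Delta_Y)$. Put $H=I-\Pi_X$, with $\Pi_X$ from (2.2). Then
$$Hb=0,\qquad HM=MH. \tag{A.1}$$

Along a further subsequence $H$ converges. The kernel of its limit reduces $\Sigma_X$ and contains $\operatorname{span}(\beta)$, so it contains the envelope. The limit is therefore $0\oplus Q$, where $Q$ has rank $p-u_X$ and commutes with $\Omega_0$. Thus $Q=\bigoplus_{j\in\mathcal J_X}Q_j$.

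Put $\theta_n=-\sqrt nH_{01}$. The $(0,1)$ blocks of (A.1) read
$$\theta_nb_{11}=H_{00}\sqrt n\,b_{01},\qquad \theta_nM_{11}-M_{00}\theta_n=H_{00}\sqrt nM_{01}-\sqrt nM_{01}H_{11}.$$
The right sides converge to $Q\delta_{01}$ and $Q\Delta_{X,01}$. The linear maps on the left converge to $\theta\mapsto(\theta\eta,\ \theta\Omega-\Omega_0\theta)$, which is injective because each $T_j$ has full row rank. Hence $\theta_n$ is bounded, and any limit point $\theta$ satisfies
$$(\theta\eta,\ \theta\Omega-\Omega_0\theta)=Q(\delta_{01},\Delta_{X,01}). \tag{A.2}$$
After standardization, (A.2) says that $Q_j(B_j,C_j)=\theta_jT_j$, where $\theta_j$ consists of the rows of $\theta$ in eigenspace $j$. Therefore $Q_jZ_j=0$.

We now know that $H_{01}=O(n^{-1/2})$. The $(0,0)$ blocks of (A.1) then give
$$H_{00}b_{00}=O(n^{-1}),\qquad H_{00}M_{00}-M_{00}H_{00}=O(n^{-1}).$$
The first relation yields $Q_jB_{jk}=0$. In the second, write $M_{00}=\Omega_0+(M_{00}-\Omega_0)$ and note that the $j$th diagonal block of $H_{00}\Omega_0-\Omega_0H_{00}$ vanishes identically. Multiplying the $j$th diagonal block by $\sqrt n$ and taking limits gives $Q_jG_j=G_jQ_j$.

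The same argument applied to $(b^T,M')$ gives the conditions for $\mathcal J_Y$. Hence $v\in\mathcal T_P$ for some $P\in\mathcal P_u$.

### A.2 Every point of the cone is attained

Let $v=(\delta,\Delta_X,\Delta_Y)\in\mathcal T_P$. Since $Q_jZ_j=0$, equation (A.2) has a solution $\theta$. Take
$$K_X=\begin{pmatrix}0&-\theta^T\\ \theta&K_{00}\end{pmatrix},$$
where $K_{00}$ has zero diagonal blocks and $(j,j')$ block $\Delta_{X,jj'}/(\omega_{j'}-\omega_j)$ for distinct $j,j'\in\mathcal J_X$. This matrix is skew-symmetric. Define $K_Y$ in the same way.

Subtracting $\dot h(K)$ from $v$ replaces each $(B_j,C_j)$ by $P_j(B_j,C_j)$ and removes the covariance blocks between different immaterial eigenspaces. It changes nothing else. So $v'=v-\dot h(K)$ satisfies the linear equations (2.2) with
$$\Pi_X=I\oplus\bigoplus_{j\in\mathcal J_X}P_j,\qquad \Pi_Y=I\oplus\bigoplus_{j\in\mathcal J_Y}P_j. \tag{A.3}$$
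The triple $h$ satisfies them too. For small $s$, the curve $e^{sK}(h+sv')$ therefore lies in $\mathcal M_u$, and its derivative at $s=0$ is $v$. ∎

## B Proof of Proposition 1

The three terms of $D$ are nonnegative, and $\ell(M)$ is the sum of $s-1-\log s$ over the eigenvalues $s$ of $M$. Consequently, if $\tilde h\to h$, then:

- $D(g_n)=O(1)$ confines $g_n$ to a compact subset of the parameter space;
- $D(g_n)\to0$ implies $g_n\to h$;
- $D(g_n)=O(n^{-1})$ implies $g_n-\tilde h=O(n^{-1/2})$.

Each $\mathcal M_u$ contains $(0,I,I)$, and it is relatively closed because the projections in (2.2) range over a compact set. So minimizers exist and stay bounded. If $u$ underfits, then $h\notin\mathcal M_u$, and $\min_{\mathcal M_u}D$ is bounded away from zero for $\tilde h$ near $h$. This proves the assertions about underfitting. It also shows that a likelihood rule underfits with probability tending to zero.

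Now let $u\ge d$, and treat $t_n$ as a deterministic sequence converging to $t$. For bounded $v_n$, Taylor expansion of (2.3) gives
$$nD(h+v_n/\sqrt n)=|t_n-v_n|^2+o(1). \tag{B.1}$$
Since $h\in\mathcal M_u$, we have $\Lambda_u=O(1)$, so $\sqrt n(\hat h_u-h)$ is bounded. By Lemma 1(a), any limit point $v$ lies in $\mathcal T_u$. For $v'\in\mathcal T_u$, Lemma 1(b) supplies points $h+\{v'+o(1)\}/\sqrt n$ of $\mathcal M_u$, and (B.1) then gives $|t-v|\le|t-v'|$. Thus $v$ is a nearest point and $\Lambda_u\to\min_{\mathcal P_u}\rho_P$.

To deal with ties, consider the finite convex function
$$t\mapsto\max_{v\in\mathcal T_u}\{2\langle t,v\rangle-|v|^2\}.$$
Twice any nearest point is a subgradient of this function. A finite convex function is differentiable almost everywhere, so the nearest point is unique for almost every $t$.

For an information criterion with $c<\infty$, apply the same argument to the maximum of $2\langle t,v\rangle-|v|^2-cu_Xu_Y$ over $u\ge d$ and $v\in\mathcal T_u$. It shows that $\pi_U(t)$ is almost everywhere unique. If $c=\infty$, then eventually $\hat u=d$, because $u_Xu_Y>d_Xd_Y$ for every other $u\ge d$.

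For a testing rule, the set where $\min_{\mathcal P_u}\rho_P=c_u$ meets each ray from the origin at most once, so it is null. Off these sets, the accepted set is eventually constant.

All the asserted convergences therefore hold for almost every $t$, every sequence $t_n\to t$ and every choice of minimizers. As $\Gamma>0$, the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) gives convergence in distribution. The convergence is joint with $t_n$ and with any statistic that converges jointly with $t_n$. ∎

## C Proofs of Propositions 2 and 3 and Corollary 1

The matrices $B$, $C^X$ and $C^Y$ are the central limits of sums of $xe^T$, $xx^T-I$ and $ee^T-I$. Since $x$ and $e$ are independent and centered, these three summands are uncorrelated. Hence $B,C^X,C^Y$ are independent, and $B$ has independent standard normal elements. Each $\mathcal T_u$ is symmetric about 0, so $\pi_U(-t)=-\pi_U(t)$ almost everywhere, and $\mathrm EW=0$.

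### C.1 The true dimensions

Let $b$ and $c$ stack the rows of the $B_j$ and of the $C_j$. Then $z=A^Tb+\bar A^Tc$, where $\bar A$ is formed from the lower blocks of the $N_j$ and $A^TA+\bar A^T\bar A=I$. By the definition of $\kappa$, $\operatorname{cov}(c)\le\kappa I$. Therefore
$$\operatorname{cov}(b,z)=A,\qquad \Psi\le A^TA+\kappa(I-A^TA). \tag{C.1}$$

At $u=d$ every $P_j$ is zero. By (3.2), the stacked rows of the $W_j^\circ$ equal $b-Az$, whose covariance matrix is $I-2AA^T+A\Psi A^T$. This proves Proposition 3(a).

Also $\operatorname{cov}(b-Az,z)=A-A\Psi$. This vanishes when $\pi_d(t)$ and $t-\pi_d(t)$ are uncorrelated, as claimed in Section 4.2.

### C.2 Overfitted and selected dimensions

In (S), take $O_j=-I$ and all other matrices equal to $I$. This shows that $C_j$ is uncorrelated with, and hence independent of, all the other $C_{j'}$ and all the $G_{j'}$. Signed permutation matrices $O_j$ show that its rows are independent and identically distributed. The rows of $Z_j$ are therefore independent $N(0,\Psi_j)$, where $\Psi_j>0$ and $(A_j,\Psi_j)$ satisfies the inequality in (C.1). Rotate the columns of $N_j$ to make $\Psi_j$ diagonal.

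Let $\xi$ collect all the $Z_j$, $G_j$ and $B_{jk}$. Normal regression gives
$$B_j=Z_j\Psi_j^{-1}A_j^T+F_j .$$
Here $\xi$, $B_*$ and all the rows of the $F_j$ are independent, and each row of $F_j$ has covariance matrix $I-A_j\Psi_j^{-1}A_j^T$. By (3.2),
$$W_j^\circ=F_j+R_jA_j^T,$$
where $R_j$ has columns $r_{ja}=\psi_{ja}^{-1}z_{ja}-Q_jz_{ja}$.

By (3.1), the optimal pairs $(U,P)$ depend only on $\xi$. The quantities $Q_jZ_j$ and $B_{jk}-P_jB_{jk}P_k$ are coordinates of $t-\pi_U(t)$. They are thus almost surely unique functions of $\xi$, even if $P$ is not unique.

Two kinds of transformation preserve the distribution of $\xi$:

1. Changing the sign of one column of one $Z_j$. This leaves every $\rho_P$ unchanged.
2. Mapping $(Z_j,G_j,B_{jk})$ to $(O_jZ_j,\ O_jG_jO_j^T,\ O_jB_{jk}O_k^T)$. This leaves $\rho_P$ unchanged if each $P_j$ is replaced by $O_jP_jO_j^T$.

By uniqueness, $r_{ja}$ and $P_jB_{jk}P_k$ transform under both exactly as $z_{ja}$ and $B_{jk}$ do. Sign changes show that all their elements are centered and mutually uncorrelated. Permutations show that the elements of any one $r_{ja}$, or of any one $P_jB_{jk}P_k$, have a common variance.

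For $P_jB_{jk}P_k$ this variance is $1-\zeta_{jk}$. For $r_{ja}$, using $z_{ja}^TQ_jz_{ja}=\|Q_jz_{ja}\|^2$, it is
$$\frac1{m_j}\Big\{\frac{\mathrm E\|z_{ja}\|^2}{\psi_{ja}^2}+\Big(1-\frac2{\psi_{ja}}\Big)\mathrm E\|Q_jz_{ja}\|^2\Big\}=\frac1{\psi_{ja}}+\gamma_{ja}(\psi_{ja}-2).$$
Adding the covariance of $F_j$ gives (4.2).

It remains to prove the strict gain for fixed $u\neq(p,r)$. Consider the point $\xi_s$ at which each $G_j$ is a fixed diagonal matrix with distinct entries, each $Z_j$ is zero, and every element of every $B_{jk}$ equals $s>0$. As $s\to0$, the minimum of $\rho_P$ tends to zero. All minimizers therefore approach the finite set of families that commute with the $G_j$, which are the diagonal families.

Each diagonal family in $\mathcal P_u$ deletes a row or column of some $B_{jk}$. So for a sufficiently small $s$, every minimizer has $\sum_{j,k}\|B_{jk}-P_jB_{jk}P_k\|^2>0$. By compactness of $\mathcal P_u$, the same holds on a neighborhood of $\xi_s$, and that neighborhood has positive probability. This completes the proof of Proposition 3. ∎

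### C.3 The kurtosis bound

Write $(\cdot)_+$ for the positive part of a symmetric matrix. The matrix (4.1) is at most $I+A(\Psi-2I)_+A^T$. Since $0\le\gamma_{ja}\le1$, the middle matrix in (4.2) obeys the same bound with $(A_j,\Psi_j)$ in place of $(A,\Psi)$. The remaining blocks have covariance at most $I$. It thus suffices to show that (C.1) implies
$$I+A(\Psi-2I)_+A^T\le\lambda(\kappa)I .$$

If $\kappa\le2$, then $\Psi\le2I$ and the positive part is zero. If $\kappa>2$, then (C.1) gives $A^TA\le(\kappa I-\Psi)/(\kappa-1)$. Put $M=(\Psi-2I)_+^{1/2}$, which commutes with $\Psi$. The largest eigenvalue of $AM^2A^T$ equals that of $MA^TAM$, and so is at most
$$\max_{s}\frac{(s-2)_+(\kappa-s)}{\kappa-1}=\frac{(\kappa-2)^2}{4(\kappa-1)}=\lambda(\kappa)-1 .$$
Undoing the standardization gives $V\le\lambda(\kappa)V_{\rm OLS}$. Together with Section 5.1, this proves Proposition 2. ∎

### C.4 The modified criterion

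The sample fourth moments of the standardized predictors and residuals are consistent. Hence $\min(1,2/\hat\kappa)\to\alpha=\min(1,2/\bar\kappa)>0$ in probability. The modified criterion lies between a positive multiple of $D$ and $D$. It satisfies (B.1) for the norm in which $C^X$ and $C^Y$ are multiplied by $\sqrt\alpha$.

Multiply the second block of each $T_j$ by $\sqrt\alpha$ as well, and redefine $N_j$ and $Z_j$ accordingly. The cones $\mathcal T_u$ and condition (S) are unchanged, and (3.1) and (3.2) hold in the new coordinates. Sections B and C.1–C.3 now apply with $\kappa$ replaced by $\alpha\kappa\le2$. ∎

## D Proof of Proposition 4

By invariance we may take $\mu_X=0$ and $\mu_Y=0$. By Proposition 1, the underfitting pairs contribute $o_p(1)$ to $\sqrt n(\hat\beta_w-\beta)$, and the remaining terms are tight. Given a convergent subsequence, pass to a further one along which $(t_n,\hat w)\to(t,w)$ in distribution. Writing $\delta(\cdot)$ for the coefficient component of a perturbation, we have
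$$W=\sum_{u\ge d}w_u\,\delta\{\pi_u(t)\}$$
in distribution. Under normality, $t$ is standard normal for the information norm.

### D.1 The weights are independent of the rotation error

Let $\mathcal K$ be the subspace of perturbations in which every $Z_j$ is zero and only the blocks $B_j,C_j$ can be nonzero. By the computation in Section A.2, each $a\in\mathcal K$ equals $\dot h(K)$ for some skew-symmetric pair $K$. Write $t=t'+t''$, with $t'\in\mathcal K$ and $t''\perp\mathcal K$.

Rotate the sample by $e^{K/\sqrt n}$. This leaves $\hat w$ unchanged and turns $t_n$ into $t_n+a+o_p(1)$. The rotated sample is normal with parameter $h_n=h+a/\sqrt n+O(n^{-1})$. So under $h_n$, the pair $(t_n,\hat w)$, with $t_n$ still centered at $h$, converges to $(t+a,w)$.

We compute the same limit in a second way. The log likelihood ratio of $h_n$ to $h$ is $\langle a,t_n\rangle-|a|^2/2+o_p(1)$, so the two sequences of laws are contiguous. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) says that the limit law under $h_n$ is the limit law under $h$ weighted by the limiting likelihood ratio. Equating the two descriptions gives, for every measurable set $E$ and every $a\in\mathcal K$,
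$$\mathrm E\big[1\{(t'',w)\in E\}\,e^{\langle a,t'\rangle}\big]=\Pr\{(t'',w)\in E\}\,e^{|a|^2/2}.$$
By uniqueness of moment generating functions, $t'$ is independent of $(t'',w)$.

### D.2 Averaging over the symmetry group

Let $\mathcal O$ be the compact group of pairs $(O_X,O_Y)$ that fix the envelopes pointwise and act orthogonally within each immaterial eigenspace. It fixes $h$, so it preserves the distribution of the sample. It acts by isometries that preserve $\mathcal K$ and each $\mathcal T_u$.

Invariance of the weights gives $(Ot'',w)\sim(t'',w)$ for each $O\in\mathcal O$. By Section D.1,
$$(t',Ot'',w)\sim(t',t'',w). \tag{D.1}$$
Since $\mathcal K\subseteq\mathcal T_P$ for every $P$, we also have $\pi_u(t'+Ot'')=t'+O\pi_u(t'')$. Put $y=\sum_{u\ge d}w_u\delta\{\pi_u(t'')\}$, and let $dO$ be Haar probability measure on $\mathcal O$. Then (D.1) gives
$$\mathrm Ef(W)=\mathrm E\int f\{\delta(t')+O_XyO_Y^T\}\,dO. \tag{D.2}$$
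These expectations exist in $(-\infty,\infty]$, because $f$ has an affine minorant and $|\pi_u(t)|\le|t|$.

As $t''\perp\mathcal K$, its blocks satisfy $(B_j,C_j)=Z_jN_j^T$. For $t''$, the middle expression in (3.2) is therefore $P_jB_j$. Thus, with the projections (A.3) of a minimizing family,
$$\delta\{\pi_u(t'')\}=\Pi_X\,\delta(t'')\,\Pi_Y .$$
Now $\Pi_X$ is the average of $I$ and the reflection $2\Pi_X-I$, and likewise for $\Pi_Y$. The four resulting pairs belong to $\mathcal O$. It follows that $y$ is a finite convex combination $\sum_i\alpha_i\delta(O^{(i)}t'')$ with $O^{(i)}\in\mathcal O$.

Fix $(t',t'',w)$. Convexity and right invariance of Haar measure give
$$\int f\{\delta(t')+O_XyO_Y^T\}\,dO\le\sum_i\alpha_i\int f\{\delta(t'+OO^{(i)}t'')\}\,dO=\int f\{\delta(t'+Ot'')\}\,dO .$$
By (D.1), the right side has expectation $\mathrm Ef\{\delta(t)\}=\mathrm Ef(W_{\rm OLS})$. This proves the upper bound.

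For the lower bound, $\int O_XyO_Y^T\,dO$ keeps the material block of $y$ and annihilates the others. It therefore equals $\delta\{\pi_d(t'')\}$. Jensen's inequality in (D.2) gives
$$\mathrm Ef(W)\ge\mathrm Ef[\delta\{t'+\pi_d(t'')\}]=\mathrm Ef(W_d).$$
Linear functions and their squares give the statements about $\mathrm EW$ and $V$. ∎

### D.3 The procedures listed in Section 4.3

Each $\Lambda_u$ is invariant, so likelihood rules are invariant, and by Section B they underfit with probability tending to zero. Akaike and BIC weights are invariant for the same reason. For an underfitting pair they are exponentially small with probability tending to one, because $\Lambda_u>c_0n$ while $\Lambda_d=O_p(1)$.

For cross-validation we need the fitted models to be equivariant. Let $\Sigma_C$ and $S_C$ be the model and sample covariance matrices of $(X^T,Y^T)^T$. Minimizing $D$ is equivalent to minimizing $\log\det\Sigma_C+\operatorname{tr}(\Sigma_C^{-1}S_C)$. The minimum over $\mathcal M_u$ is a finite concave function of $S_C>0$, and the inverse of any minimizing $\Sigma_C$ is a supergradient. Hence $\hat h_u$ is almost surely unique. It is therefore equivariant, and the cross-validation scores are invariant.

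With probability tending to one, the screen $\Lambda_u\le\sqrt n$ retains exactly the pairs $u\ge d$. Finally, suppose that $d_X=d_Y=\operatorname{rank}(\beta)$ and no screen is used. The score of $u$ on a held-out fold is
$$\operatorname{tr}\Sigma+\|\Sigma_X^{1/2}(\hat\beta_u-\beta)\|^2+o_p(1),$$
where $\hat\beta_u$ is fitted on the other folds. The middle term tends to zero for $u=d$. For an underfitting $u$ it is bounded away from zero, because $\operatorname{rank}(\hat\beta_u)<\operatorname{rank}(\beta)$. So cross-validation underfits with probability tending to zero. ∎
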